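\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\MeMo}{\textsc{MeMo}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\bB}{\bar{\mathcal B}}
\newcommand{\CH}{\mathcal C_H}
\newcommand{\Perr}{P_{\rm err}}
\newcommand{\op}{{\rm op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}

\title{A Sharp Recovery Threshold for Single-Layer MeMo\\ with Tied and Untied Codebooks}
\author{Claude}
\date{Autonomous unpublished manuscript}

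\begin{document}
\maketitle

\begin{abstract}
Single-layer \MeMo{} is a correlation matrix memory for next-token prediction. \citet{straziota} showed that it sketches a Hamming-kernel classifier, and gave a sufficient condition for the two to agree when the input and output codebooks are independent. In this work, we determine when they agree. For every dataset and query, we give a condition that is necessary and sufficient up to absolute constants, and a Gaussian model that locates the threshold up to a factor $1+o(1)$. We only need the dimensions to exceed a multiple of $\ln(n/\delta)$, where $n$ is the vocabulary size and $\delta$ the failure probability. The earlier condition requires this as well. Our results also cover the tied codebooks of the original architecture, whose analysis was left open. Tying adds an explicit copy bias to the scores, which can lower the capacity of a $d\times d$ memory with context length $h$ from $\frac{h}{h+1}\frac{d^2}{2\ln n}$ to $hd$ associations.
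\end{abstract}

\section{Introduction}

A language model with an explicit memory can be inspected and edited one association at a time. This is useful only if the memory returns what was written into it, so one would like to know how large it has to be.

A correlation matrix memory (CMM) superposes the outer products of keys and values \citep{anderson,kohonen}. In \MeMo{} \citep{zanzotto}, the key is a random encoding of a context of $h$ tokens and the value is a random code of the next token. \citet{straziota} identified the rule that a single layer approximates: each stored context votes for its label with its Hamming similarity to the query. His main result (Theorem~6 there) is a sufficient condition for \MeMo{} to return the winner of this vote with probability $1-\delta$. For a $d\times d$ memory, its count-only form (Corollary~7 there) reads
\begin{equation}\label{eq:old}
d\;\gtrsim\;\frac{L\,(hM_{\max}^2+\CH)}{\Delta^2}+\frac{L\sqrt{h\,n_{\mathcal D}}\,M_{\max}}{\Delta},\qquad L\asymp\ln(n/\delta).
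\end{equation}
Here $\Delta$ is the margin of the vote, $\CH$ the sum of the squared votes, $M_{\max}$ the size of the largest class, and $n_{\mathcal D}$ the number of stored labels. Three questions remain. Which properties of the data really determine the dimension? Where exactly does recovery break down? What happens when input and output codes are tied, as they are in \citet{zanzotto}?

Our main result, Theorem~\ref{thm:main}, answers all three. It shows that recovery is decided by whether a quantile $\theta$ of an explicit Gaussian model is below or above $1$, and it evaluates $\theta$ up to absolute constants on every instance. For an untied square memory and $\delta\le1/n$, the dimension that is both necessary and sufficient has order
\begin{equation}\label{eq:new}
d^*=hL\sigma^2+\frac{L\,\CH}{\Delta^2}+\frac{\sqrt{hL}\,(F+\sqrt L\,\rho)}{\Delta},
\end{equation}
where $\sigma,F,\rho$ are norms of the token count tables, defined below. For tied codebooks the same theorem holds after an explicit correction of the votes and of the count tables.

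Theorem~\ref{thm:main} assumes that the dimension per position is at least a multiple of $L$, which \eqref{eq:old} implies because $\Delta\le M_{\max}$. Below that scale we prove no converse, but we do give a sufficient condition. It replaces $h$ in \eqref{eq:old} by the largest multiplicity of a token within one context (Corollary~\ref{cor:nu}). Explicit instances show that \eqref{eq:old} can be too large by a factor $hM$, where $M$ is the number of examples, and that it does not guarantee recovery for tied codebooks.

\paragraph{Related work.}
The closest work is \citet{straziota}. We keep his model and his separation of context error from output interference. He points out both the possible gain from a data-dependent analysis and the presence of a bias under tying.

Outer-product memories with independent keys are studied by \citet{cabannes}. For $N$ such pairs, \citet{barnfield} prove that the CMM retrieves all of them above $d^2=8N\ln N$, and that the best linear memory has threshold $d^2=2N\ln N$; see also \citet{giorlandino}. They note that $2$ is also the constant for a typical query of the CMM. \citet{garcia} bound the margins of Hebbian memories with a feature map, and \citet{clarkson} analyze vector symbolic architectures as sketches. Our subject is the threshold for an arbitrary dataset, whose keys share tokens with each other and with the labels.

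Our comparison argument adapts the soft-maximum interpolation of \citet{chatterjee}, which \citet{npv} extended to Wiener space, and it is in the spirit of the invariance principle of \citet{moo}. Approximations of maxima of quadratic forms and of degenerate $U$-statistics are given by \citet{koike} and \citet{caihu}. We need a relative comparison under a condition linear in $\ln(n/\delta)$, and we prove it directly. Replacing a Wishart matrix by a Gaussian one in total variation would require $d\gg n^3$ \citep{bder}. Decoupling by conditional expectation is classical \citep{dlpg}, and the grouping of eigenvalues in Lemma~\ref{lem:ctx} follows \citet{cnw}.

\section{Preliminaries}

\paragraph{Notation and data model.}
The vocabulary is $\mathcal V=\{1,\dots,n\}$, with $n\ge2$. We fix a multiset $\mathcal D=\{(s_j,y_j)\}_{j\le M}$ of pairs in $\mathcal V^h\times\mathcal V$ and a query $q\in\mathcal V^h$. Label $c$ occurs $M_c$ times, and $M_{\max}=\max_cM_c$. For $\delta\in(0,1)$ we put
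\[
\ell=2+\ln(1/\delta),\qquad L=\ell+\ln n .
\]
We write $|v|$ for the Euclidean norm, $\|\xi\|_p=(\E|\xi|^p)^{1/p}$, $\sym P=(P+P^\top)/2$ and $v\odot w=\sym(vw^\top)$. Matrices carry the trace inner product. The letter $C$ denotes a sufficiently large absolute constant that may change between occurrences, and $\lesssim,\asymp$ hide absolute constants.

\paragraph{Gaussian codebooks and random projections.}
The codebooks $U,Z\in\R^{d\times n}$ have i.i.d.\ $\mathcal N(0,1/d)$ entries and columns $u_x,z_x$. In the \emph{untied} model they are independent and we set $\iota=0$. In the \emph{tied} model $Z=U$; we then set $\iota=1$ and assume $d_h\le d$. The projection $A\in\R^{d_h\times d}$ has i.i.d.\ $\mathcal N(0,1/d_h)$ entries and is independent of the codebooks. (It is $\sqrt h\,W$ in the notation of \citealp{straziota}.) The memory is \emph{square} if $d_h=d/h$. Throughout,
\[
\kappa=1/d+1/d_h .
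\]

\paragraph{Gaussian tools.}
A \emph{GOE} is a centered symmetric Gaussian $n\times n$ matrix $H$ with $\E\ip PH^2=2\|P\|_F^2$ for all symmetric $P$. This is also the covariance of $xx^\top-I$ for $x\sim\mathcal N(0,I_n)$. Comparing covariances gives, for fixed $v$,
\begin{equation}\label{eq:Hv}
Hv\overset{d}{=}|v|\,g+g_0v,\qquad (g,g_0)\sim\mathcal N(0,I_{n+1}).
\end{equation}
We use two standard inequalities \citep{vershynin}. An $a$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\Prob(|f-\E f|>a\sqrt{2t})\le2e^{-t}$, hence $\|f-\E f\|_p\lesssim a\sqrt p$. For independent $x_i\sim\mathcal N(0,I_n)$, symmetric $P_i$ and $p\ge2$, the Hanson--Wright inequality gives
\begin{equation}\label{eq:HW}
\Big\|\sum_i\ip{P_i}{x_ix_i^\top-I}\Big\|_p\lesssim\sqrt p\,\Big(\sum_i\|P_i\|_F^2\Big)^{1/2}+p\max_i\|P_i\|_\op .
\end{equation}
For independent GOEs in place of $x_ix_i^\top-I$, the first term alone suffices. Finally, any random variables $\zeta_1,\zeta_2,\dots$ satisfy
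\begin{equation}\label{eq:max}
\big\|\max_j|\zeta_j|\big\|_p\lesssim\max_j\|\zeta_j\|_{2p+2\ln j}\qquad(p\ge2).
\end{equation}
Indeed, if $a$ is the right-hand side and $t\ge1$, Markov's inequality gives $\Prob(|\zeta_j|>eta)\le j^{-2}t^{-2p}$. Summing over $j$ and integrating proves \eqref{eq:max}.

\section{Problem Formulation}

The ideal score of label $c$ is $S_c=\frac1h\sum_{j:y_j=c}\sum_{r\le h}\mathbf 1\{(s_j)_r=q_r\}$. We assume that it has a unique maximizer $c^*$, and we put $\Delta=\min_{c\ne c^*}(S_{c^*}-S_c)$ and $\CH=|S|^2>0$.

\begin{problem}
Let $\widetilde S$ be the scores of \MeMo, defined in \eqref{eq:memo}. Determine for which $(d,d_h)$ the probability
$\Perr=\Prob(\widetilde S_c\ge\widetilde S_{c^*}\text{ for some }c\ne c^*)$
is at most $\delta$.
\end{problem}

The ideal scores see only the tokens that match the query, while the sketch also sees those that do not. We record both in the \emph{count matrices}
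\[
B_c=\frac1h\sum_{j:y_j=c}\ \sum_{r\le h}e_{q_r}\odot e_{(s_j)_r}\in\R^{n\times n},\qquad \tr B_c=S_c .
\]
Write $\cB X=(\ip{B_c}X)_{c}\in\R^n$ and $\cB^*w=\sum_cw_cB_c$. Let $\rho_1^2\ge\rho_2^2\ge\cdots$ be the eigenvalues of the Gram matrix $\mathsf K=(\ip{B_c}{B_{c'}})_{c,c'}$, and set
\[
F^2=\tr\mathsf K=\sum_c\|B_c\|_F^2,\qquad\rho=\rho_1 .
\]

\section{Single-Layer MeMo}

\paragraph{Memorization and retrieval.}
A context $s$ has key $\phi(s)=h^{-1/2}(Au_{s_1}\oplus\dots\oplus Au_{s_h})$, and the memory is $\sum_j\phi(s_j)z_{y_j}^\top$. The decoded scores are
\begin{equation}\label{eq:memo}
\widetilde S_c=\sum_j\ip{\phi(q)}{\phi(s_j)}\ip{z_c}{z_{y_j}},\qquad\text{that is,}\qquad\widetilde S=Z^\top Z\;\cB(U^\top A^\top AU).
\end{equation}

Condition on $A$. Let $\omega=\|A\|_F^2/d$, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $A^\top A/\|A\|_F^2$. Put $\lambda_i=0$ for $d<i\le2d$. Put $\mu_i=1/d$ for $i\le d$ in the tied model, $\mu_i=1/d$ for $d<i\le2d$ in the untied model, and $\mu_i=0$ otherwise. Then $\sum_i\lambda_i=\sum_i\mu_i=1$ and $\lambda_i\mu_i=\iota\lambda_i/d$. Writing $U$ in an eigenbasis of $A^\top A$, we obtain independent $x_1,\dots,x_{2d}\sim\mathcal N(0,I_n)$ such that, with $Q_i=x_ix_i^\top-I$,
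\begin{equation}\label{eq:XY}
\widetilde S/\omega=(I+Y)(S+\cB X),\qquad X=\sum_i\lambda_iQ_i,\quad Y=\sum_i\mu_iQ_i .
\end{equation}

\paragraph{The effect of tying.}
Let $J_c=\sym\sum_y(e_c\odot e_y)B_y$, and define
\[
\bar B_c=B_c+\frac{4\iota}dJ_c,\qquad b_c=\frac{2\iota}d\tr J_c,\qquad\bar S=S+b .
\]
The maps $\bB,\bB^*$ are built from the $\bar B_c$ as before. In the untied model the bars change nothing. In terms of counts,
\begin{equation}\label{eq:bias}
b_c=\frac{\iota}{hd}\sum_{j,r}\Big(\mathbf 1\{q_r=c,\ (s_j)_r=y_j\}+\mathbf 1\{q_r=y_j,\ (s_j)_r=c\}\Big).
\end{equation}
The first term is a \emph{copy bias}: each example whose label repeats its $r$th token favors the $r$th token of the query. Since $\sum_y(e_c\odot e_y)B_y=\frac12e_c(\sum_yB_ye_y)^\top+\frac12\sum_ye_ye_c^\top B_y$ and all entries are nonnegative,
\begin{equation}\label{eq:Jbounds}
0\le b_c\le(\bar B_c)_{cc},\qquad\|\bar B_c-B_c\|_F\le|b|+2F/d .
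\end{equation}

For an integer $m\ge1$, split $\{1,\dots,2d\}$ into its residue classes $I_1,\dots,I_m$ modulo $m$, which we call \emph{blocks}. Let $X_a,Y_a$ be the parts of the sums in \eqref{eq:XY} over $I_a$, and define the polynomial
\[
\Pi_m(\mathbf Q)=\bB X+YS+\sum_{a\ne a'}Y_a\,\cB X_{a'},\qquad\mathbf Q=(Q_i)_i .
\]
It is affine in each block. The next lemma describes exactly what it leaves out.

\begin{lemma}\label{lem:dec}
Write $x_i=(x_i'+x_i'')/\sqrt2$ with independent standard Gaussian $x_i',x_i''$, and mark with primes the matrices built from them. Then
\begin{equation}\label{eq:dec}
E:=\widetilde S/\omega-\bar S=\Pi_m(\mathbf Q)+4\,\E\Big[\sum_aY_a''\,\cB X_a'\ \Big|\ A,(x_i)_i\Big].
\end{equation}
In particular $\E[E\mid A]=0$ and $\E\widetilde S=\bar S$.
\end{lemma}

\begin{proof}
Let $v_i=(x_i'-x_i'')/\sqrt2$, which is independent of $x_i$. Then $2Q_i'$ and $2Q_i''$ equal $Q_i+(v_iv_i^\top-I)\pm2x_i\odot v_i$. Averaging over the $v_i$ gives $4\E[Q_i''\cB Q_j'\mid x]=Q_i\cB Q_j$ for $i\ne j$. For symmetric $P,R$ it also gives
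\begin{align*}
4\E[\ip P{Q_i''}\ip R{Q_i'}\mid x]&=\ip P{Q_i}\ip R{Q_i}+2\tr(PR)-4x_i^\top PRx_i\\
&=\ip P{Q_i}\ip R{Q_i}-4\ip{PR}{Q_i}-2\tr(PR).
\end{align*}
Taking $P=e_c\odot e_y$ and $R=B_y$, and summing over $y$, we get
\[
(Q_i\cB Q_i)_c=4\E[(Q_i''\cB Q_i')_c\mid x]+4\ip{J_c}{Q_i}+2\tr J_c .
\]
Now expand \eqref{eq:XY}. Weighted by $\lambda_i\mu_i=\iota\lambda_i/d$, the last two terms sum to $\ip{\bar B_c-B_c}X+b_c$, which proves \eqref{eq:dec}. Its right-hand side is centered, and $\E\omega=1$.
\end{proof}

\section{Analysis}

By Lemma~\ref{lem:dec}, the relevant margins are $\bar\Delta_c=\bar S_{c^*}-\bar S_c$ for $c\ne c^*$. Suppose that they are all positive; this is automatic in the untied model. Define
\[
w_c=\frac{e_c-e_{c^*}}{\bar\Delta_c},\qquad\Lambda(v)=\max_{c\ne c^*}\ip{w_c}v,\qquad[\xi]_p=\Big\|\max_{c\ne c^*}|\ip{w_c}\xi|\Big\|_p .
\]
Then $\Perr=\Prob(\Lambda(E)\ge1)$. Positivity of the margins is assumed wherever these objects appear.

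Our \emph{Gaussian model} replaces the two Wishart matrices by Gaussian ones. For independent GOEs $H,H'$ and $\tau_0=\sqrt{\kappa-\iota/d}$, let
\begin{equation}\label{eq:model}
Y^\circ=\frac H{\sqrt d},\qquad X^\circ=\frac{\iota H}{\sqrt d}+\tau_0H',\qquad E^\circ=\bB X^\circ+Y^\circ S+Y^\circ\cB X^\circ-b .
\end{equation}
Note that $X^\circ/\sqrt\kappa$ is a GOE and that $\E E^\circ=0$. In the untied case, \eqref{eq:Hv} shows that $S+E^\circ$ is distributed as $G+(|G|g+g_0G)/\sqrt d$, with $G\sim\mathcal N(S,2\kappa\mathsf K)$. The quantity that decides recovery is the quantile
\[
\theta(\delta)=\inf\{s:\Prob(\Lambda(E^\circ)>s)\le\delta\}.
\]
To evaluate it, sort the margins as $\bar\Delta_{(1)}\le\dots\le\bar\Delta_{(n-1)}$ and put, for $p\ge2$,
\[
\sigma=\max_{c\ne c^*}\frac{\|\bar B_c-\bar B_{c^*}\|_F}{\bar\Delta_c},\qquad\gamma=\E\Lambda(\bB H),\qquad\Gamma_p=\max_j\frac{\sqrt{p+\ln j}}{\bar\Delta_{(j)}},
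\]
\begin{equation}\label{eq:Theta}
\Theta_p=\sqrt\kappa\,(\gamma+\sqrt p\,\sigma)+\Gamma_p\sqrt{\frac{\CH+\kappa F^2+\kappa p\rho^2}d},\qquad\Theta=\Theta_\ell .
\end{equation}
The Gaussian width $\gamma$ lies between $0$ and $2\sigma\sqrt{\ln n}$. For $p\le p'$ we have $\Theta_p\le\Theta_{p'}\le(p'/p)\Theta_p$.

We proceed in four steps.
\begin{enumerate}[itemsep=1pt]
\item Sections~\ref{sec:ctx} and~\ref{sec:out} bound the moments of the context and output errors. This already gives a score bound for every $d_h$.
\item Section~\ref{sec:gauss} proves $\theta(\delta)\asymp\Theta$.
\item Section~\ref{sec:comp} compares $\Pi_m$ with its Gaussian counterpart.
\item Section~\ref{sec:main} combines these results in the main theorem.
\end{enumerate}

\subsection{Context-Sketch Approximation}\label{sec:ctx}

We first control the spectrum of the projection.

\begin{lemma}\label{lem:spec}
For $1\le t\le d/C$, with probability at least $1-e^{-t}$,
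\[
|\lambda|^2\le\lambda_1\lesssim\kappa,\qquad|\omega-1|\lesssim\sqrt{t/(dd_h)},\qquad\big||\lambda|^2/\kappa-1\big|\lesssim\sqrt{t/d}.
\]
\end{lemma}

\begin{proof}
Let $k=d_h$ and $\mathsf G=\sqrt kA$. The operator, Frobenius and Schatten-$4$ norms of $\mathsf G$ are $1$-Lipschitz functions of its entries. Moreover $\E\|\mathsf G\|_\op\le\sqrt k+\sqrt d$, $\E\|\mathsf G\|_F^2=kd$ and $\E\|\mathsf G\|_{S_4}^4=kd(k+d+1)\ge d^2$. By Gaussian concentration, with the stated probability,
\[
\|\mathsf G\|_\op\lesssim\sqrt{k+d},\quad\|\mathsf G\|_F=\sqrt{kd}+O(\sqrt t),\quad\|\mathsf G\|_{S_4}=(kd(k+d+1))^{1/4}+O(\sqrt t).
\]
Substitute into $\lambda_1=\|\mathsf G\|_\op^2/\|\mathsf G\|_F^2$, $\omega=\|\mathsf G\|_F^2/(kd)$ and $|\lambda|^2=\|\mathsf G\|_{S_4}^4/\|\mathsf G\|_F^4$.
\end{proof}

From now on, moments involving $\lambda$ are conditional on $A$. We write $\lambda_{I_a},\mu_{I_a}$ for restrictions to a block.

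\begin{lemma}[Context sketch]\label{lem:ctx}
For $p\ge2$, a block $I_a$ and a GOE $H$,
\begin{gather}
\|\cB X_a\|_p\lesssim(|\lambda_{I_a}|+\sqrt p\,\lambda_1)(F+\sqrt p\,\rho),\label{eq:ctx1}\\
\|\cB H\|_p\asymp F+\sqrt p\,\rho,\qquad\|\Lambda(\bB H)_+\|_p\asymp[\bB H]_p\asymp\gamma+\sqrt p\,\sigma .\label{eq:ctx2}
\end{gather}
\end{lemma}

\begin{proof}
Let $\xi=\cB X_a$, $r=\lceil p\rceil$ and $\alpha=|\lambda_{I_a}|+\sqrt p\lambda_1$. Divide the ordered eigenvectors of $\mathsf K$ into consecutive groups of size at most $r$, all but the last of size $r$, spanning $V_0,V_1,\dots$. A unit vector $v\in V_j$ has $\|\cB^*v\|_F\le\rho_{jr+1}$. Hence \eqref{eq:HW} gives $\|\ip v\xi\|_p\lesssim\alpha\sqrt p\,\rho_{jr+1}$.

The unit sphere of $V_j$ has a $\frac12$-net of size at most $5^r$, and $5^{r/p}\le25$. So the projection $\xi_j$ of $\xi$ on $V_j$ also satisfies $\|\xi_j\|_p\lesssim\alpha\sqrt p\,\rho_{jr+1}$. The triangle inequality in $L^{p/2}$ now yields
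\[
\|\xi\|_p^2\le\sum_j\|\xi_j\|_p^2\lesssim\alpha^2p\sum_j\rho_{jr+1}^2\le\alpha^2p\,(\rho^2+F^2/r),
\]
which is \eqref{eq:ctx1}.

The upper bounds in \eqref{eq:ctx2} follow from Gaussian concentration, because $|\cB H|$ and $\Lambda(\pm\bB H)$ have Lipschitz constants $O(\rho)$ and $O(\sigma)$. For the lower bounds, use $\|\cB H\|_2=\sqrt2F$ and $\E\Lambda(\bB H)=\gamma$, together with a single linear functional of largest variance.
\end{proof}

\subsection{Output-Code Interference}\label{sec:out}

The next lemma shows that interactions within blocks gain a factor $m^{-1/2}$.

\begin{lemma}[Output interference]\label{lem:out}
Let $p\ge2$ and $m(p+\ln n)\le d$. Let $(\xi_a)_{a\le m}$ be random vectors independent of $(Y_a)_{a\le m}$, and let $v_1,v_2,\dots$ be at most $n$ fixed vectors. Then
\[
\Big\|\max_j\Big|\Big\langle v_j,\sum_aY_a\xi_a\Big\rangle\Big|\Big\|_p\lesssim\frac{\max_j|v_j|\sqrt{p+\ln j}}{\sqrt{md}}\Big(\sum_a\|\xi_a\|_p^2\Big)^{1/2}.
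\]
If the $Q_i$ are replaced by independent GOEs, the assumption $m\le d$ suffices. In particular, $[H\xi]_p\lesssim\Gamma_p\|\xi\|_p$ for a GOE $H$ independent of $\xi$.
\end{lemma}

\begin{proof}
Condition on the $\xi_a$ and put $R^2=\sum_a|\xi_a|^2$. We have $\ip v{\sum_aY_a\xi_a}=\sum_i\ip{P_i}{Q_i}$, where $P_i=\mu_i\,v\odot\xi_a$ for $i\in I_a$. Each block contains at most $2d/m$ nonzero $\mu_i$. Therefore $\sum_i\|P_i\|_F^2\le2|v|^2R^2/(md)$ and $\|P_i\|_\op\le|v|R/d$.

By \eqref{eq:HW}, the conditional $L^t$ norm is $\lesssim|v|R\sqrt{t/(md)}$ for $2\le t\le2d/m$, and for all $t\ge2$ in the Gaussian case. Apply \eqref{eq:max} conditionally, and then use $\|R\|_p^2\le\sum_a\|\xi_a\|_p^2$. For the last claim, take $m=1$ and order the $w_c$ by increasing margin.
\end{proof}

We can now bound the score error in both models, with no lower bound on $d_h$. Put $\mathcal E_t(P)=\sqrt{\kappa t}\,\|P\|_F+\kappa t\,\|P\|_\op$.

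\begin{theorem}[Score error]\label{thm:score}
If $d\ge CL$, then with probability at least $1-\delta$ every label $c$ satisfies
\[
|\widetilde S_c-\bar S_c|\lesssim\mathcal E_L(\bar B_c)+\sqrt{\frac Ld}\,\Big(\CH+\sum_y\mathcal E_\ell(B_y)^2\Big)^{1/2}.
\]
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:spec} with $t=\ell$, and use \eqref{eq:dec} with $m=1$. By \eqref{eq:HW} with $p=L$ and Markov's inequality, $|\ip{\bar B_c}X|\lesssim\mathcal E_L(\bar B_c)$ for all $c$, except with probability $ne^{-L}=e^{-\ell}$.

Also by \eqref{eq:HW}, $\|\cB X\|_\ell^2\le\sum_y\|\ip{B_y}X\|_\ell^2\lesssim\sum_y\mathcal E_\ell(B_y)^2$. Apply Lemma~\ref{lem:out} with $v_j=e_j$ to $YS$ and to $Y''\cB X'$. By Jensen's and Markov's inequalities, the rest of $E$ is bounded by the second term of the claim, except with probability $e^{-\ell}$.

Finally, $\widetilde S-\bar S=\omega E+(\omega-1)\bar S$. By \eqref{eq:Jbounds}, $|\omega-1|\bar S_c\lesssim\sqrt{L\CH/d}+\sqrt{\kappa L}\,\|\bar B_c\|_F$. The total failure probability is at most $3e^{-\ell}\le\delta$.
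\end{proof}

\begin{corollary}\label{cor:nu}
Consider an untied square memory. Suppose that no token occurs more than $\nu$ times in the query or in any one stored context. Then $\Perr\le\delta$ whenever
\[
d\ge C\Big(\frac{L(\nu M_{\max}^2+\CH)}{\Delta^2}+\frac{\sqrt{\nu L\ell\,MM_{\max}}}{\Delta}\Big).
\]
\end{corollary}

\begin{proof}
For a stored context $s$, the matrix $\sum_re_{q_r}e_{s_r}^\top$ is nonnegative. Its entries sum to $h$, and its row and column sums are at most $\nu$. Its squared Frobenius norm is thus at most $\nu h$, and its operator norm at most $\nu$. Hence $\|B_y\|_F\le M_y\sqrt{\nu/h}$ and $\|B_y\|_\op\le M_y\nu/h$.

We have $\kappa\le2h/d$, and $d\ge C\nu L$ because $\Delta\le M_{\max}$. So $\mathcal E_t(B_y)\lesssim M_y\sqrt{\nu t/d}$ for $t\le L$. Since $\sum_yM_y^2\le MM_{\max}$, Theorem~\ref{thm:score} makes every score error smaller than $\Delta/2$.
\end{proof}

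Since $\nu\le h$, $\ell\le L$ and $M\le n_{\mathcal D}M_{\max}$, this condition is implied by \eqref{eq:old} up to a constant. For contexts without repeated tokens it does not involve $h$.

\subsection{Size of the Gaussian Threshold}\label{sec:gauss}

We next show that each term of \eqref{eq:Theta} is needed in the Gaussian model.

\begin{lemma}\label{lem:gauss}
We have $\|\Lambda(E^\circ)_+\|_p\asymp\Theta_p$ for all $p\ge2$. There is an absolute constant $\delta_0>0$ such that $\theta(\delta)\asymp\Theta$ for all $\delta\le\delta_0$.
\end{lemma}

\begin{proof}
\emph{Upper bound.} The quadratic part of $E^\circ$ is
$\frac\iota d(H\cB H-\E H\cB H)+\frac{\tau_0}{\sqrt d}H\cB H'$.
Writing $H=(H_1+H_2)/\sqrt2$ with independent GOEs, we have
\begin{equation}\label{eq:gdec}
H\cB H-\E H\cB H=2\,\E[H_2\cB H_1\mid H].
\end{equation}
Since $1/d\le\kappa$ and $\tau_0^2\le\kappa$, Jensen's inequality, \eqref{eq:ctx2} and Lemma~\ref{lem:out} give $[E^\circ]_p\lesssim\Theta_p$.

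\emph{Lower bound.} The functional $N(\xi)=\|\Lambda(\xi)_+\|_p$ is convex, depends only on the law of $\xi$, and does not increase under conditional expectation. The GOEs $X^\circ/\sqrt\kappa$ and $\sqrt d\,Y^\circ$ have correlation $\varrho=\iota/\sqrt{\kappa d}\le1/\sqrt2$. We may therefore realize them as $\sqrt\varrho H_0+aH_1$ and $\sqrt\varrho H_0+aH_2$, with independent GOEs $H_0,H_1,H_2$ and $a=\sqrt{1-\varrho}\ge\frac12$. Averaging over $H_0$ cancels $b$ and leaves $E_1+E_2+E_3$, where
\[
E_1=a\sqrt\kappa\,\bB H_1,\qquad E_2=\frac a{\sqrt d}H_2S,\qquad E_3=a^2\sqrt{\kappa/d}\;H_2\cB H_1 .
\]
The vectors $E_1$ and $E_2$ are the conditional expectations of this sum given $H_1$ and given $H_2$. The vector $E_3$ is the average of the sum and its image under $(H_1,H_2)\mapsto(-H_1,-H_2)$. Hence $N(E^\circ)\ge\max_iN(E_i)$.

By \eqref{eq:ctx2}, $N(E_1)\gtrsim\sqrt\kappa(\gamma+\sqrt p\sigma)$. For fixed $v$, averaging over $g_0$ in \eqref{eq:Hv} gives $N(H_2v)\ge|v|N(g)$. Keep only the $j$ competitors with the smallest margins, denoted $c_1,\dots,c_j$. Then
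\[
N(g)\ge\frac1{\bar\Delta_{(j)}}\Big\|\big(\max_{i\le j}g_{c_i}-g_{c^*}\big)_+\Big\|_p\gtrsim\frac{\max\{\sqrt p,\sqrt{\ln j}\}}{\bar\Delta_{(j)}} .
\]
Thus $N(H_2v)\gtrsim\Gamma_p|v|$, and $N(E_2)\gtrsim\Gamma_p\sqrt{\CH/d}$. Conditioning on $H_1$ and using \eqref{eq:ctx2}, we also get $N(E_3)\gtrsim\Gamma_p\sqrt{\kappa/d}\,(F+\sqrt p\rho)$. Together these give $N(E^\circ)\gtrsim\Theta_p$.

\emph{Quantiles.} Let $\zeta=\Lambda(E^\circ)_+$. Markov's inequality gives $\theta(\delta)\le e\|\zeta\|_\ell\lesssim\Theta$. We have shown that $\|\zeta\|_{2p}\lesssim\|\zeta\|_p$. The Paley--Zygmund inequality for $\zeta^p$ therefore gives $\Prob(\zeta\ge\frac12\|\zeta\|_p)\ge e^{-C_1p}$, with an absolute constant $C_1\ge1$. For $\delta\le\delta_0:=e^{-4C_1}$, take $p=\ln(1/\delta)/(2C_1)\ge2$. The probability is at least $\sqrt\delta>\delta$, so $\theta(\delta)\ge\frac12\|\zeta\|_p\gtrsim\Theta_p\gtrsim\Theta$.
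\end{proof}

\subsection{Comparison with the Gaussian Model}\label{sec:comp}

This is the central step. The gradient of $\Pi_m$ in one block is independent of that block. As a result, the local variances of the Wishart and Gaussian polynomials agree up to a factor $1\pm\epsilon$, except on an event of exponentially small probability.

\begin{lemma}[Comparison]\label{lem:comp}
Let $0<\epsilon\le1/C$, $m=\lceil\epsilon^{-2}\rceil$ and $\min(d,d_h)\ge C\epsilon^{-5}L$. Fix $A$ such that $\lambda_1\lesssim\kappa$ and $||\lambda|^2/\kappa-1|\le\epsilon$. Let $\mathbf H=(H_i)_i$ be independent GOEs, and put $\zeta=\Lambda(\Pi_m(\mathbf Q))$ and $\zeta_\alpha=\Lambda(\Pi_m(\sqrt\alpha\,\mathbf H))$. Then for all $s\in\R$,
\[
\E(\zeta_{1-\epsilon}-s)_+-2\epsilon\delta\Theta\le\E(\zeta-s)_+\le\E(\zeta_{1+\epsilon}-s)_++2\epsilon\delta\Theta .
\]
\end{lemma}

\begin{proof}
Fix $\alpha\in\{1-\epsilon,1+\epsilon\}$, take $\mathbf H$ independent of $\mathbf Q$, and let $Q_i^t=\sqrt t\,Q_i+\sqrt{(1-t)\alpha}\,H_i$ for $t\in[0,1]$. In this proof $X,Y,X_a,Y_a$ are built from $\mathbf Q^t$. For $i\in I_a$, the gradient of $\ip w{\Pi_m(\mathbf Q^t)}$ with respect to $Q_i^t$ is $D_i(w)=\lambda_iK_a+\mu_iK_a'$, where
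\[
K_a=\bB^*w+\cB^*\big((Y-Y_a)w\big),\qquad K_a'=w\odot\big(S+\cB(X-X_a)\big).
\]
It is linear in $w$ and independent of all $x_j,H_j$ with $j\in I_a$. Define
\[
T_a(w)=\sum_{i\in I_a}|D_i(w)x_i|^2,\qquad V_a(w)=\sum_{i\in I_a}\|D_i(w)\|_F^2 .
\]

\emph{Step 1: no index dominates its block.} The sums of a nonnegative nonincreasing sequence over the residue classes differ by at most its first term. Since $m\kappa\le\epsilon$, it follows that
\[
|\lambda_{I_a}|^2=(1+O(\epsilon))\frac\kappa m,\quad|\mu_{I_a}|^2=\frac{1+O(\epsilon)}{md},\quad\ip{\lambda_{I_a}}{\mu_{I_a}}=(1+O(\epsilon))\frac\iota{md}.
\]
The cosine between $\lambda_{I_a}$ and $\mu_{I_a}$ is thus $(1+O(\epsilon))\iota/\sqrt{\kappa d}\le3/4$. Consequently
\[
V_a\ge\tfrac14\big(|\lambda_{I_a}|^2\|K_a\|_F^2+|\mu_{I_a}|^2\|K_a'\|_F^2\big)\gtrsim\frac1m\Big(\kappa\|K_a\|_F^2+\frac1d\|K_a'\|_F^2\Big).
\]
On the other hand, $\|D_i\|_F^2\lesssim\kappa^2\|K_a\|_F^2+d^{-2}\|K_a'\|_F^2$. Hence $\max_{i\in I_a}\|D_i\|_F^2\lesssim m\kappa V_a$.

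\emph{Step 2: relative concentration.} Condition on everything outside the block $I_a$, and note that $T_a-V_a=\sum_{i\in I_a}\ip{D_i^2}{Q_i}$. By Step~1 and \eqref{eq:HW}, its conditional $L^r$ norm is $\lesssim V_a(\sqrt{rm\kappa}+rm\kappa)$. This is at most $\epsilon V_a/e$ for $r=\epsilon^2/(C_2m\kappa)$, with a suitable absolute constant $C_2$. The assumption on $\min(d,d_h)$ makes $r$ at least a large multiple of $L/\epsilon$. Using $(x-y)_+\le x^r/y^{r-1}$ for $x\ge0$ and $y>0$, and noting that $T_a=0$ when $V_a=0$, we obtain
\begin{equation}\label{eq:rel}
\E\big(|T_a(w)-V_a(w)|-\epsilon V_a(w)\big)_+\le e^{-r}\,\E V_a(w).
\end{equation}

Set $w_{c^*}=0$ and let $w=w_c-w_{c'}$. The $Q_i^t$ are independent and centered, with $\E\ip P{Q_i^t}^2\le4\|P\|_F^2$. This gives $\E|\cB(X-X_a)|^2\lesssim\kappa F^2$. Expanding in an eigenbasis of $\mathsf K$, it also gives $\E\|\cB^*((Y-Y_a)w)\|_F^2\lesssim F^2|w|^2/d$. Since $\|\bB^*w\|_F\le2\sigma$ and $|w|\lesssim\Gamma_\ell$,
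\begin{equation}\label{eq:V}
\sum_a\E V_a(w)\lesssim\kappa\|\bB^*w\|_F^2+\frac{|w|^2}d(\CH+\kappa F^2)\lesssim\Theta^2 .
\end{equation}

\emph{Step 3: interpolation.} Let $y_c=\ip{w_c}{\Pi_m(\mathbf Q^t)}$ for $c\ne c^*$, and $y_{c^*}=s$. Then $\max_cy_c=s+(\Lambda(\Pi_m(\mathbf Q^t))-s)_+$. Put
\[
\beta=\frac{\ln n}{\epsilon\delta\Theta},\qquad f(y)=\frac1\beta\ln\sum_ce^{\beta y_c},\qquad\pi_c=\partial_cf(y),\qquad\varphi(t)=\E f(y),
\]
so that $0\le f(y)-\max_cy_c\le\epsilon\delta\Theta$. For $0<t<1$,
\[
\varphi'(t)=\sum_{i,c}\E\,\pi_c\Big\langle D_i(w_c),\ \frac{Q_i}{2\sqrt t}-\frac{\sqrt\alpha\,H_i}{2\sqrt{1-t}}\Big\rangle .
\]
For a fixed symmetric $P$ and a smooth function $\psi$ on symmetric matrices, Gaussian integration by parts gives
\[
\E\ip P{Q_i}\psi(Q_i)=2\,\E\ip{Px_i}{\nabla\psi(Q_i)x_i},\qquad\E\ip P{H_i}\psi(H_i)=2\,\E\ip P{\nabla\psi(H_i)} .
\]
We may apply this with $P=D_i(w_c)$, which does not depend on $(x_i,H_i)$. All functions involved have polynomial growth together with their derivatives. Using $\partial_c\partial_{c'}f=\beta(\pi_c\mathbf 1\{c=c'\}-\pi_c\pi_{c'})$ and $\sum_c\pi_c=1$, we find
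\begin{align*}
\varphi'(t)&=\sum_{i,c,c'}\E\,\partial_c\partial_{c'}f\,\big(\ip{D_i(w_c)x_i}{D_i(w_{c'})x_i}-\alpha\ip{D_i(w_c)}{D_i(w_{c'})}\big)\\
&=\frac\beta2\sum_{a,c,c'}\E\,\pi_c\pi_{c'}\big(T_a(w_c-w_{c'})-\alpha V_a(w_c-w_{c'})\big).
\end{align*}
By \eqref{eq:rel} and \eqref{eq:V}, we have $\varphi'\le C\beta n^2e^{-r}\Theta^2$ when $\alpha=1+\epsilon$, and $\varphi'\ge-C\beta n^2e^{-r}\Theta^2$ when $\alpha=1-\epsilon$. Since $r$ is at least a large multiple of $L/\epsilon$, we have $e^r\ge Cn^3/(\epsilon\delta)^2$. Therefore $C\beta n^2e^{-r}\Theta^2\le\epsilon\delta\Theta$. Integrating over $t$ and replacing $f$ by the maximum proves the lemma.
\end{proof}

\subsection{Full Prediction Guarantee}\label{sec:main}

\begin{theorem}[Sharp threshold for exact recovery]\label{thm:main}
There are absolute constants $C,\delta_0>0$ such that the following holds for every dataset and query with a unique ideal winner, in both the tied and the untied model.

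If $\bar\Delta_c\le0$ for some $c\ne c^*$, then $\Perr\ge162^{-2}$. Otherwise, let $\delta,\eta\in(0,1)$ and suppose that $\min(d,d_h)\ge C\eta^{-10}L$. Then
\begin{align}
\theta(\delta)\le1-\eta\Theta\quad&\Longrightarrow\quad\Perr\le(1+\eta)\delta,\label{eq:suff}\\
\theta(\delta)\ge1+\eta\Theta\quad&\Longrightarrow\quad\Perr\ge(1-\eta)\delta.\label{eq:nec}
\end{align}
If moreover $\delta\le\delta_0$, then $\Theta/C\le\theta(\delta)\le C\Theta$, and both implications hold with $\eta$ in place of $\eta\Theta$.
\end{theorem}

\begin{proof}
Suppose first that $\bar\Delta_c\le0$. Given $A$, the variable $\zeta=E_c-E_{c^*}$ is a centered Gaussian polynomial of degree at most $4$, and $\zeta\ge0$ implies an error. Hypercontractivity \citep{janson} gives $\|\zeta\|_4\le9\|\zeta\|_2$, so $\|\zeta\|_1\ge\|\zeta\|_2/81$ by H\"older's inequality. Since $\frac12\|\zeta\|_1=\E\zeta_+\le\|\zeta\|_2\Prob(\zeta\ge0)^{1/2}$, the first claim follows. (It is trivial if $\zeta\equiv0$.)

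Now let all margins be positive. Put $\epsilon=\eta^2/C_3$, with $C_3$ a large absolute constant, and $m=\lceil\epsilon^{-2}\rceil$. By Lemma~\ref{lem:spec} with $t=\ln(2/(\eta\delta))$, the hypotheses of Lemma~\ref{lem:comp} hold except with probability $\eta\delta/2$. Fix such an $A$.

\emph{Step 1: the omitted terms are small.} Since $m\ell\kappa\le1$, \eqref{eq:ctx1} gives $\sum_a\|\cB X_a\|_\ell^2\lesssim\kappa(F^2+\ell\rho^2)$. By \eqref{eq:dec}, Jensen's inequality and Lemma~\ref{lem:out},
\begin{equation}\label{eq:s1}
[E-\Pi_m(\mathbf Q)]_\ell\lesssim\Theta/\sqrt m\le\epsilon\Theta .
\end{equation}
For the rest of this step, build $X,Y$ from $\mathbf H$ and let $E^H=\bB X+YS+Y\cB X-b$. Then $E^H-\Pi_m(\mathbf H)=\sum_a(Y_a\cB X_a-\E Y_a\cB X_a)$. Decoupling as in \eqref{eq:gdec}, and using \eqref{eq:ctx2} and Lemma~\ref{lem:out}, we get
\[
[E^H-\Pi_m(\mathbf H)]_\ell\lesssim\epsilon\Theta,\qquad[E^H-\Pi_1(\mathbf H)]_\ell\lesssim\Theta,\qquad[\Pi_1(\mathbf H)]_\ell\lesssim\Theta .
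\]
So the linear part $\Pi_1(\mathbf H)$ and the quadratic part $\Pi_m(\mathbf H)-\Pi_1(\mathbf H)$ both have $[\cdot]_\ell\lesssim\Theta$. Multiplying $\mathbf H$ by $\sqrt{1\pm\epsilon}$ therefore changes $\Pi_m(\mathbf H)$ by $O(\epsilon\Theta)$ in this seminorm.

Next, we can write $Y=H/\sqrt d$ and $X=\iota H/\sqrt d+\tau H'$, with independent GOEs $H,H'$ and $\tau^2=|\lambda|^2-\iota/d$. As $\tau_0^2\ge\kappa/2$, we have $|\tau-\tau_0|\lesssim\epsilon\sqrt\kappa$. Using the same $H,H'$ in \eqref{eq:model} gives $E^H-E^\circ=(\tau-\tau_0)(\bB H'+H\cB H'/\sqrt d)$. This is again $O(\epsilon\Theta)$ by \eqref{eq:ctx2} and Lemma~\ref{lem:out}. Altogether,
\begin{equation}\label{eq:s2}
[E^\circ-\Pi_m(\sqrt{1\pm\epsilon}\,\mathbf H)]_\ell\lesssim\epsilon\Theta .
\end{equation}

\emph{Step 2: integrated quantiles.} For an integrable $\zeta$ and $u\in(0,1)$, let $\theta_\zeta(u)=\inf\{s:\Prob(\zeta>s)\le u\}$ and $\Phi_\zeta(u)=\int_0^u\theta_\zeta$. We use the standard formulas \citep{ru,fs}
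\[
\Phi_\zeta(u)=\inf_s\{us+\E(\zeta-s)_+\}=\sup\{\E\zeta\chi:\ 0\le\chi\le1,\ \E\chi=u\}.
\]
The first formula turns Lemma~\ref{lem:comp} into the same inequalities for $\Phi$. The second, with H\"older's inequality, shows that for $u\le2\delta$,
\[
|\Phi_\zeta(u)-\Phi_{\zeta'}(u)|\le u^{1-1/\ell}\|\zeta-\zeta'\|_\ell\le2e\delta\,\|\zeta-\zeta'\|_\ell .
\]
Together with \eqref{eq:s1} and \eqref{eq:s2}, this gives
\begin{equation}\label{eq:Phi}
|\Phi_{\Lambda(E)}(u)-\Phi_{\Lambda(E^\circ)}(u)|\lesssim\epsilon\delta\Theta\qquad\text{for all }u\in(0,1)\text{ with }u\le2\delta .
\end{equation}

\emph{Step 3: quantiles.} Let $\delta_\pm=(1\pm\eta/2)\delta$. For \eqref{eq:suff} we may assume $\delta_+<1$. Quantile functions are nonincreasing in $u$, so \eqref{eq:Phi} yields
\[
\theta_{\Lambda(E)}(\delta_+)\le\frac2{\eta\delta}\int_\delta^{\delta_+}\theta_{\Lambda(E)}\le\frac2{\eta\delta}\int_\delta^{\delta_+}\theta_{\Lambda(E^\circ)}+O\Big(\frac{\epsilon\Theta}\eta\Big)<\theta(\delta)+\eta\Theta,
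\]
by the choice of $C_3$. Integrating over $[\delta_-,\delta]$ gives $\theta_{\Lambda(E)}(\delta_-)>\theta(\delta)-\eta\Theta$ in the same way. Hence $\Prob(\Lambda(E)\ge1\mid A)$ is at most $\delta_+$ under the hypothesis of \eqref{eq:suff}, and at least $\delta_-$ under that of \eqref{eq:nec}. The excluded projections change the probability by at most $\eta\delta/2$, which proves both implications.

Finally, for $\delta\le\delta_0$, Lemma~\ref{lem:gauss} gives $\theta(\delta)\asymp\Theta$, say $\Theta\le C_4\theta(\delta)$ with $C_4\ge1$. Applying \eqref{eq:suff} and \eqref{eq:nec} with $\eta/(2C_4)$ proves the last claim.
\end{proof}

We have not tried to optimize the power of $\eta$.

\paragraph{An explicit recovery condition.}
Fixing $\eta$ removes the quantile from the statement.

\begin{corollary}\label{cor:iff}
Let $\delta\le1/C$ and $\min(d,d_h)\ge CL$. In both models,
\[
\min_{c\ne c^*}\bar\Delta_c>0\text{ and }\Theta\le1/C\quad\Longrightarrow\quad\Perr\le\delta\quad\Longrightarrow\quad\min_{c\ne c^*}\bar\Delta_c>0\text{ and }\Theta\le C .
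\]
If in addition the memory is untied and square and $\delta\le1/n$, then $d\gtrsim d^*$, with $d^*$ as in \eqref{eq:new}, is necessary and sufficient for $\Perr\le\delta$, up to absolute constants.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\eta=\frac12$, using $\delta/2$ for the first implication and $4\delta$ for the second. These replacements change $\Theta$ and $L$ by constant factors.

In the square case with $\delta\le1/n$, we have $\kappa\asymp h/d$, $\ell\asymp L$, $\gamma\lesssim\sqrt L\sigma$ and $\Gamma_\ell\asymp\sqrt L/\Delta$. Hence
\[
\Theta^2\asymp\frac{hL\sigma^2}d+\frac{L\,\CH}{d\Delta^2}+\frac{hL(F^2+L\rho^2)}{d^2\Delta^2}.
\]
In the untied model $\sigma,F,\rho$ do not depend on $d$, and solving for $d$ gives \eqref{eq:new}.
\end{proof}

\begin{remark}[Reading the condition]
The context sketch enters through $\sigma$, which compares each competitor with the winner. Counts that the two share cancel, and counts spread over many tokens add in $\ell_2$. The output codes enter through the whole profile of margins, so distant competitors cost little. The term $\rho$ accounts for context errors that move many labels together and so inflate the cross-talk.
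\end{remark}

\section{Explicit Instances}

In this section the memory is square, the stored contexts consist of $hM$ distinct tokens, and the query is $s_1$. Thus $S=e_{y_1}$ and $\Delta=\CH=1$. The $B_c$ have disjoint supports. Example $1$ contributes $1/h$ to the squared Frobenius norm of its count matrix, and every other example contributes $1/(2h)$. In particular $F^2=(M+1)/(2h)$.

\paragraph{Two labels.}
Split the examples equally between two labels, in the untied model, with $M\ge Ch$ and $\delta\le\min\{1/n,1/C\}$. Then $\sigma^2=F^2$ and $\rho\le F$, so Corollary~\ref{cor:iff} gives the threshold $d^*\asymp LM$. The context term in the theorem of \citet{straziota} alone requires $d\gtrsim hLM^2$.

\paragraph{Distinct labels.}
Here Theorem~\ref{thm:main} gives the exact constant, and tying can change the order of the capacity.

\begin{proposition}\label{prop:cap}
Let the labels be distinct, let $y_1$ occur in no context, and let $n\to\infty$ with $d_h/\ln n\to\infty$.
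\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item If the model is untied, or if it is tied and no label occurs in a context, put $M^*=\frac h{h+1}\cdot\frac{d^2}{2\ln n}$.
\item If the model is tied and $y_j=(s_j)_1$ for all $j\ge2$, put $M^*=hd$.
\end{enumerate}
In both cases, suppose $M/M^*\to a\in(0,\infty)$. Then $\Perr\to0$ if $a<1$, and $\Perr\to1$ if $a>1$.
\end{proposition}

\begin{proof}
Fix $\delta\in(0,1)$. We have $\kappa=(h+1)/d$, $\kappa L\to0$, $\rho^2=1/h$ and $M\to\infty$.

(i) By \eqref{eq:bias}, $b=0$, so all margins equal $1$. By \eqref{eq:Jbounds}, $\sigma\lesssim h^{-1/2}+F/d=O(h^{-1/2})$. Hence $\Theta=O(1)$. By \eqref{eq:ctx2} and Lemma~\ref{lem:out}, the linear part of $E^\circ$ has $[\cdot]_\ell=O(\sqrt{L/d})\to0$.

The vector $\xi=\cB X^\circ$ is supported on the labels and has independent coordinates. Their variance is $\kappa/h$, except for $2\kappa/h$ at $y_1$. So $|\xi|^2=(1+o_\Prob(1))\kappa M/h$. The columns of $Y^\circ$ indexed by labels are independent of $\xi$. In the tied case this holds because $\xi$ involves only entries indexed by two context tokens. By \eqref{eq:Hv},
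\[
\Lambda(Y^\circ\xi)=\frac{|\xi|}{\sqrt d}\big(\sqrt{2\ln n}+O_\Prob(1)\big)\to\sqrt a\quad\text{in probability.}
\]
Therefore $\theta(\delta)\to\sqrt a$ for every $\delta$. If $a<1$, use \eqref{eq:suff} with small $\eta$ and let $\delta\to0$. If $a>1$, use \eqref{eq:nec} and let $\eta\to0$ and $\delta\to1$.

(ii) By \eqref{eq:bias}, $\bar S=e_{y_1}+\frac{M-1}{hd}e_{q_1}$, and the second coefficient tends to $a$. By \eqref{eq:Jbounds}, $\max_c\|\bar B_c\|_F=O(1)$. Also $\sum_y\mathcal E_\ell(B_y)^2=O(\kappa F^2)=O(h)$. Theorem~\ref{thm:score} bounds all score errors by $O(\sqrt{hL/d})\to0$ with probability at least $1-\delta$. As $\delta$ is arbitrary, with probability tending to one \MeMo{} returns $y_1$ if $a<1$ and the copied token $q_1$ if $a>1$.
\end{proof}

In the untied case, \eqref{eq:old} certifies only $M\lesssim d^2/(hL^2)$, which is below the capacity by a factor of order $h\ln n$. In case (ii), with $M=2hd$ and $d\gg h^2L^2$, condition \eqref{eq:old} holds and yet the tied memory fails with probability tending to one. The correction $b$ in Theorem~\ref{thm:main} therefore cannot be omitted.

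\end{document}
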